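\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ds}{\tfrac{d}{ds}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{.94\textwidth}{#1}}\end{center}}

\title{Threshold Monitoring with Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{ThresholdMonitor} algorithm of Kaplan, Mansour, and Stemmer answers a stream of threshold queries, and deletes a record once it has contributed to $k$ positive answers. This algorithm and its sharper successors need $(\eps,\delta)$-differential privacy with $\delta>0$. The known variant with $\delta=0$ subsamples the data, and its error can be polynomial in the database size $n$.

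We give a monitor with $\delta=0$, over any data domain, that answers $m$ adaptive queries with error $O\big(\frac1\eps(k+\log^2(nm))\log m\big)$. Over a finite domain $X$ we also obtain $\delta=0$ with error $O\big(\frac1\eps(\sqrt{k\log|X|}+\log|X|)\log m\big)$. We complement these results with a lower bound for all $\delta\geq0$. Under mild conditions, it shows that the first bound is optimal for $k\geq\log^2(nm)$ and that the second is optimal for $k\geq\log|X|$.

We apply the first monitor to shifting heavy-hitters with an arbitrary threshold. The second one shows that the square-root rate for pure private query release, recently obtained offline, is attainable online against adaptive queries.
\end{abstract}

\section{Introduction}

Differential privacy limits how much the output of a computation can depend on one record. Call two databases \emph{neighboring} if one of them equals the other plus a single record.

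\begin{definition}[\cite{DMNS06}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if
$\Pr[\mathcal A(S)\in F]\leq e^\eps\Pr[\mathcal A(S')\in F]+\delta$
for all neighboring $S,S'$ and all events $F$. The guarantee is called \emph{pure} if $\delta=0$.
\end{definition}

Pure privacy constrains every outcome, however unlikely. This makes it hard to achieve in long interactions, whose analyses usually begin by discarding a rare bad event. We study one such interaction.

\paragraph{The sparse vector technique with individual charging.}
The sparse vector technique~\cite{DNRRV09} compares a stream of queries to a threshold, at a privacy cost determined by the total number of positive answers. Kaplan, Mansour, and Stemmer~\cite{KMS21} replaced this total by the number $k$ of positive answers to which a \emph{single record} contributes. Their algorithm has the following form. (They use one threshold $t$. Allowing it to vary is convenient, and our results hold for both versions.)

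\algbox{
{\bf The monitoring template}\\[0.3em]
{\bf Input:} Database $S$ over a domain $X$, and a budget $k\in\mathbb N$. In round $i=1,\dots,m$:
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Receive a query $f_i:X\to[0,1]$ and a threshold $t_i$.
\item Output $a_i=\top$ if $f_i(S)=\sum_{x\in S}f_i(x)$ appears to be above $t_i$, and $a_i=\bot$ otherwise.
\item If $a_i=\top$, charge $f_i(x)$ to each record $x$. Records with total charge at least $k$ leave $S$.
\end{enumerate}}

\begin{definition}\label{def:monitor}
Let $S_i$ consist of the records that remain at the start of round $i$. A \emph{monitor} has error $\tau$ and failure probability $\beta$ if, for every database of size at most $n$ and every adaptive choice of $m$ queries, with probability at least $1-\beta$ it answers all the queries and
\[
a_i=\top\ \Rightarrow\ f_i(S_i)\geq t_i-\tau,\qquad\qquad a_i=\bot\ \Rightarrow\ f_i(S_i)\leq t_i+\tau .
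\]
\end{definition}

The main theorem of~\cite{KMS21} gives an $(\eps,\delta)$-private monitor with error $\tilde O\big(\frac{\sqrt k}{\eps}\log\frac1\delta\log\frac m\beta\big)$. The target-charging technique of Cohen and Lyu~\cite{CL23} improves this to
\begin{equation}\label{eq:CL}
O\Big(\tfrac1\eps\Big(\sqrt{k\log\tfrac1\delta}+\log\tfrac1\delta\Big)\log\tfrac m\beta\Big).
\end{equation}
Both bounds diverge as $\delta\to0$. Ghazi, Kamath, Kumar, Manurangsi, and Sealfon~\cite{GKKMS24} reach $\delta=0$ by keeping each record with probability about $\eps$. This gives optimal results for heavy-hitters, where the threshold is comparable to the error. For a general threshold $t$, however, the sampling alone causes error of order $\sqrt{t/\eps}$, and $t$ may be of order $n$.

\subsection{Our contributions}

Throughout, $\eps,\beta\in(0,1]$. Our main theorem achieves $\delta=0$ with no dependence on the thresholds or on the domain.

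\begin{theorem}\label{thm:main}
For every domain $X$, finite or infinite, there is an $(\eps,0)$-differentially private monitor with failure probability $\beta$ and error
\[
O\Big(\tfrac1\eps\Big(k+\log^2\tfrac{nm}\beta\Big)\log\tfrac {2m}\beta\Big).
\]
\end{theorem}

\begin{example}
Take $k=\eps=1$, threshold $t=n^{2/3}$, and $m=\mathrm{poly}(n)$. Subsampling has error $\Omega(n^{1/3})$. So does the classical sparse vector technique with $\delta=0$, since there can be $n^{1/3}$ positive answers. Theorem~\ref{thm:main} gives error $O(\log^3 n)$.
\end{example}

Over a finite domain, pure privacy is also compatible with the $\sqrt k$ dependence of~\cite{KMS21}. The next theorem replaces $\log\frac1\delta$ in~\eqref{eq:CL} by $\log|X|$. Its proof extends a smoothing argument of Zou~\cite{Zou26}.

\begin{theorem}\label{thm:finite}
For every finite $X$ with $|X|\geq2$ there is an $(\eps,0)$-differentially private monitor with failure probability $\beta$ and error
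\[
O\Big(\tfrac1\eps\Big(\sqrt{k\log|X|}+\log|X|\Big)\log\tfrac {2m}\beta\Big).
\]
The algorithm does not need to know $n$, $m$, or $\beta$.
\end{theorem}

Our lower bound covers pure and approximate privacy together.

\begin{theorem}\label{thm:lower}
There is a constant $C$ for which the following holds. Let $L=\min\{\ln|X|,\ln\frac\eps\delta\}$, possibly infinite. Suppose that $m\geq\max\{k^2,C\}$, $n\geq m/\eps$, and $L\geq C\ln(k\ln m)$. Then every $(\eps,\delta)$-differentially private monitor with failure probability $\frac14$ has error
\[
\Omega\Big(\tfrac1\eps\Big(\sqrt{k\min\{k,L\}}+\min\{L,\log m\}\Big)\log m\Big).
\]
\end{theorem}

To compare the bounds, assume in addition that $n=\mathrm{poly}(m)$, $\beta=\frac14$, and $\delta\leq\eps^2$. Then the best of Theorem~\ref{thm:main}, Theorem~\ref{thm:finite}, and~\eqref{eq:CL} is optimal up to a constant whenever $k\geq\min\{L,\log^2m\}$ or $L=O(\log m)$. In particular, \eqref{eq:CL} cannot be improved on large domains when $k\geq\log\frac1\delta$. The lower bound also shows that error $O(\frac k\eps\log m)$, which is achievable for heavy-hitters~\cite{GKKMS24}, is impossible for general thresholds: already $k=1$ requires $\Omega(\frac1\eps\log^2m)$. For the remaining parameters the bounds differ by a factor of $O(\log m)$, and we leave this gap open.

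\subsubsection{Our algorithm}

We describe the ideas behind Theorem~\ref{thm:main}. Consider first the \emph{plain monitor}, which adds independent logistic noise of scale $1/\eta$ to each query. Fix a transcript, and let $p_i$ be the probability of $\top$ in round $i$. Adding a record $x'$ changes the log-probability of the $\top$ answers by $O(\eta k)$. It changes the log-probability of the $\bot$ answers by about $\eta$ times the \emph{exposure} of $x'$, namely the sum of $p_if_i(x')$ over the $\bot$ rounds before $x'$ is deleted. The exposure is $O(k+\log\frac1\delta)$ with probability $1-\delta$, but it can be huge on rare transcripts. This is the source of $\delta$.

We would like to fade out records whose exposure becomes large. With high probability this affects no record noticeably, so accuracy is preserved.

\algbox{
{\bf Algorithm \texttt{PureMonitor} (simplified)}\\[0.3em]
In each round:
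\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Find fractions $\theta_x\in[0,1]$ of the records whose removal best explains the past answers.
\item Answer the query with noise, giving each record $x$ the weight $1-\theta_x$.
\item Halt with a carefully chosen probability, which is tiny on typical transcripts.
\end{enumerate}}

\noindent{\bf First challenge.}
\emph{Exposures depend on the data. Adding $x'$ changes the exposures of the other records, hence their weights, hence the exposures again. What limits this feedback?}

\medskip\noindent{\bf Resolution.}
We let $\theta$ minimize a convex function. A Cauchy--Schwarz argument then shows that $x'$ changes each $\theta_x$ by a small \emph{relative} amount. Moreover, the optimal \emph{value} has low sensitivity. From it we build a lower bound $V$ on the probability $P$ of the transcript, such that $\ln V$ has low sensitivity on every transcript.

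\medskip\noindent{\bf Second challenge.}
\emph{Small changes to the weights of many records add up, so $\ln P$ may still be very sensitive. The function $V$ is not sensitive, but it is not a distribution, and an online algorithm cannot normalize it over queries it has not seen.}

\medskip\noindent{\bf Resolution.}
The algorithm discards the \emph{surplus} $U=\ln(P/V)$ by halting at random. The surplus never decreases. Our halting rule makes the probability of a transcript equal to $V$ times a factor that depends essentially only on the most recent $O(\log\frac{nm}\beta)$ units of surplus. The key lemma says that the surplus collected in a time window has low sensitivity as long as it is small, regardless of the length of the window. We prove it by letting the multiplicity of $x'$ grow without bound: a violation would force a finite quantity to blow up.

\subsubsection{Applications}

Theorem~\ref{thm:main} extends to data that evolves over time. It gives a pure private algorithm for the shifting heavy-hitters problem of~\cite{KMS21} that separates counts above $t+\tau$ from counts below $t-\tau$, with $\tau$ independent of $t$.

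Theorem~\ref{thm:finite} gives a pure private algorithm that answers $m$ adaptive linear queries online with normalized error $O\big(\sqrt{\log|X|\log m/(\eps n)}\big)$. This rate was conjectured by Nikolov and Ullman, and was recently achieved for queries given in advance by Fitzsimons~\cite{Fit26} and, in polynomial time, by Zou~\cite{Zou26}. To our knowledge, the best online rate with $\delta=0$ was the cube-root rate of private multiplicative weights~\cite{HR10}.

\subsection{Related work}

The closest works are~\cite{KMS21,CL23,GKKMS24}. Liu et al.~\cite{Liu26} tighten target charging and combine it with individual privacy filters~\cite{FZ21}; their guarantees also have $\delta>0$.

Our function $V$ is a regularized convex relaxation of the Lipschitz envelope of the transcript probability. Such envelopes were used for non-interactive algorithms by Borgs, Chayes, Smith, and Zadik~\cite{BCSZ18} and by Fitzsimons~\cite{Fit26}. The choice of $\theta$ is an instance of the follow-the-regularized-leader rule from online learning. The tail bound on exposures is a version of an argument of Gupta et al.~\cite{GLMRT10}, which is also used in~\cite{KMS21}.

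The sparse input perturbation in Theorem~\ref{thm:finite}, and its analysis through the curvature of the log-likelihood, are due to Zou~\cite{Zou26}. That analysis needs a uniform curvature bound, which in our setting would grow with $m$. What we add is a bound on the curvature in terms of $k$ and the slope, and a proof that such a bound suffices. The first term of Theorem~\ref{thm:lower} adapts the tracing attack of Bafna and Ullman~\cite{BU17} (see also~\cite{SU17}), combined with group privacy as in~\cite{SU16}. The second term needs a different, adaptive attack.

\section{Preliminaries}

\paragraph{Notation.}
A database is a finite multiset, and $w_x$ is the multiplicity of $x$ in it. Given the queries and the answers, define $c_0(x)=0$ and
\[
g_i(x)=f_i(x)\cdot\mathbf 1[c_{i-1}(x)<k],\qquad c_i(x)=\sum_{j\leq i:\,a_j=\top}g_j(x).
\]
Then $f_i(S_i)=\sum_xw_xg_i(x)$ and $c_i(x)\leq k+1\leq2k$. The functions $g_i$ and $c_i$ are determined by the transcript alone.

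\paragraph{Interactive mechanisms.}
A mechanism is private if, for every adversary that chooses the queries adaptively, the transcript is a private function of the database. By conditioning on the adversary's coins, it suffices to prove privacy and accuracy against deterministic adversaries. A sequence of answers then determines all of $f_i,t_i,g_i,c_i$. We assume exact real computation, including exact convex minimization.

\paragraph{The logistic function.}
Let $\sigma(u)=1/(1+e^{-u})$ and $\psi(u)=\ln(1+e^u)=-\ln(1-\sigma(u))$. We have $\psi'=\sigma$, $\sigma'=\sigma(1-\sigma)$, and $\sigma(u)\leq\psi(u)\leq e^u$. The functions $\psi$ and $\ln\sigma$ are increasing and 1-Lipschitz, and $\psi$ is convex.

\paragraph{Relative entropy.}
Write $\KL(\vartheta\|\theta)$ for the relative entropy between Bernoulli distributions with means $\vartheta$ and $\theta$. The variational formula for relative entropy, together with $e^z\leq1+z+z^2$ for $|z|\leq1$, gives
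\begin{equation}\label{eq:fenchel}
\alpha(\vartheta-\theta)\leq\KL(\vartheta\|\theta)+\alpha^2\theta(1-\theta)\qquad\text{for }|\alpha|\leq1.
\end{equation}

\section{Algorithm \texttt{PureMonitor} and its Analysis}

Set
\[
\ell=4\ln\frac{16nm}\beta\geq11,\qquad\gamma=e^{-\ell},\qquad\Lambda=12+\frac{2k}\ell,\qquad\eta=\frac\eps{600(k+\ell^2)}.
\]
We use a soft cap $\chi(v)=v-\psi(v-\ell)$. It satisfies $e^{-\chi(v)}=e^{-v}+\gamma$, so $\chi(v)\leq\min\{v,\ell\}$, and $\chi'(v)=1-\sigma(v-\ell)\in(0,1)$. We also use the regularizer
\[
\rho(\theta)=\ell\theta+\theta\ln\theta+(1-\theta)\ln(1-\theta)+4\big(1-\sqrt{1-\theta}\big),\qquad\theta\in[0,1].
\]
It satisfies $\rho(0)=0$ and $-\gamma\leq\rho\leq\ell+4$, since its first three terms have minimum $-\ln(1+\gamma)$. Also,
\begin{equation}\label{eq:rho}
\rho'(\theta)=\ell+\ln\frac\theta{1-\theta}+\frac2{\sqrt{1-\theta}},\qquad
\rho''(\theta)=\frac{\sqrt{1-\theta}+\theta}{\theta(1-\theta)^{3/2}}\geq\frac1{\theta(1-\theta)^{3/2}}.
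\end{equation}

For a vector $\theta$ with one coordinate $\theta_x\in[0,1]$ for each $x$ with $w_x>0$, define
\begin{align*}
u_j(\theta)&=\eta\Big(\sum_xw_x(1-\theta_x)g_j(x)-t_j\Big),\\
F_i(\theta)&=\sum_{j\leq i:\,a_j=\bot}\psi(u_j(\theta))+\eta\sum_xw_x\big(3c_i(x)\theta_x+\Lambda\rho(\theta_x)\big).
\end{align*}
The function $F_i$ is strictly convex. Let $\theta^i$ be its minimizer and let $H_i=F_i(\theta^i)$. Since $\rho'$ diverges at both endpoints, $\theta^i$ is an interior point, and therefore
\begin{equation}\label{eq:foc}
\Lambda\rho'(\theta^i_x)=E^i_x-3c_i(x),\qquad\text{where}\quad E^i_x=\sum_{j\leq i:\,a_j=\bot}\sigma(u_j(\theta^i))\,g_j(x).
\end{equation}
The quantity $E_x^i$ is the exposure of $x$, evaluated with the current weights. Finally, let
\[
V_i=e^{H_0-H_i}\prod_{j\leq i:\,a_j=\top}\sigma\big(\chi(u_j(0))\big).
\]

\algbox{
{\bf Algorithm \texttt{PureMonitor}}\\[0.3em]
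{\bf Input:} Database $S$, parameters $\eps,\beta,k,n,m$, and adaptively chosen pairs $(f_i,t_i)$.\\[0.3em]
Let $P_0=Z_0=1$ and $U_0=0$. In round $i=1,\dots,m$:
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item With probability $\gamma$, halt.
\item With $\theta=\theta^{i-1}$, compute
\[
v_i=u_i(\theta),\qquad T_i=\eta\sum_xw_x\theta_x(1-\theta_x)g_i(x),\qquad r_i=\chi(v_i)-\tfrac12T_i,\qquad p_i=\sigma(r_i).
\]
\item With probability $p_i$, set $a_i=\top$ and $P_i=p_iP_{i-1}$. Otherwise, set $a_i=\bot$ and $P_i=(1-p_i)P_{i-1}$.
\item Let $U_i=\ln(P_i/V_i)$, \ $Z_i=Z_{i-1}+\gamma e^{U_i}$, \ and $\pi_i=\gamma e^{U_i}/Z_i$.
\item With probability $\pi_i$, halt. Otherwise, output $a_i$.
\end{enumerate}
Halting in Step 1 and halting in Step 5 produce the same message.}

Theorem~\ref{thm:main} is the conjunction of the next two statements. The first holds because the algorithm is almost identical to the plain monitor on typical transcripts. Its proof is in Appendix~\ref{app:utility}.

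\begin{theorem}\label{thm:utility}
On databases of size at most $n$, \texttt{PureMonitor} has error $\frac1\eta\ln\frac{4m}\beta$ and failure probability $\beta$.
\end{theorem}

\begin{theorem}\label{thm:privacy}
\texttt{PureMonitor} is $(\eps,0)$-differentially private, on databases of every size.
\end{theorem}

\begin{proof}
Fix a deterministic adversary, databases $S$ and $S'=S\cup\{x'\}$, and a sequence of answers. All the definitions above make sense for real multiplicities. For $s>0$, consider the database obtained from $S$ by adding $s$ to the multiplicity of $x'$. A dot denotes a derivative with respect to $s$.

The Hessian of $F_i$ is positive definite, so by the implicit function theorem all our quantities are smooth on $s\in(0,\infty)$. At $s=1$ they describe the execution on $S'$. As $s\downarrow0$, the quantities $H_i,v_i,T_i$, and hence all transcript probabilities, converge to their values on $S$. Indeed, $F_i$ is jointly continuous in $(s,\theta)$, its minimizer at $s=0$ is unique on the coordinates present in $S$, and a coordinate absent from $S$ is always multiplied by $s$. It therefore suffices to bound the derivative of the log-probability of each transcript by $\eps$ in absolute value.

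Write $A=\eta\Lambda\ell$ and $\kappa=5\eta\ell$, and note that $2\eta k\leq A$. The main work is in the following lemma.

\begin{lemma}\label{lem:key}
For every sequence of answers and every $s>0$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\ds\ln V_i|\leq21A$ for all $i$.
\item $|\dot r_i|\leq\eta g_i(x')+\frac32\kappa T_i$ for all $i$.
\item $|\dot U_i-\dot U_j|\leq129A+18\kappa(U_i-U_j)$ for all $0\leq j\leq i$.
\end{enumerate}
\end{lemma}

We complete the proof assuming the lemma. Let $\Delta_j=U_i-U_j$, let $b_0=1$, and let $b_j=\gamma$ for $j\geq1$. Then $\gamma/\pi_i=\sum_{j=0}^ib_je^{-\Delta_j}$. So the numbers $\mu_j=b_je^{-\Delta_j}\pi_i/\gamma$ sum to one, and $\ds\ln\pi_i=\sum_j\mu_j\dot\Delta_j$. By Jensen's inequality, and since $\pi_i\leq1$ and $m\gamma\leq1$,
\[
\sum_j\mu_j\Delta_j\leq\ln\sum_j\mu_je^{\Delta_j}=\ln\frac{(1+i\gamma)\pi_i}\gamma\leq\ell+1.
\]
Part (c) now gives
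\begin{equation}\label{eq:pi}
\big|\ds\ln\pi_i\big|\leq B:=129A+18\kappa(\ell+1).
\end{equation}

\paragraph{Transcripts without a halt.}
Since $1-\pi_j=Z_{j-1}/Z_j$, the probability that the first $i$ outputs are $a_1,\dots,a_i$ equals
\begin{equation}\label{eq:Q}
Q_i=(1-\gamma)^i\,\frac{P_i}{Z_i}=\frac{(1-\gamma)^i}{\gamma}\,V_i\,\pi_i.
\end{equation}
Hence $|\ds\ln Q_i|\leq21A+B$.

\paragraph{Transcripts that end with a halt.}
Given the outputs $a_1,\dots,a_{i-1}$, the probability of halting in round $i$ is
\[
h=\gamma+(1-\gamma)\big(p_i\pi_i^\top+(1-p_i)\pi_i^\bot\big),
\]
where $\pi_i^\top,\pi_i^\bot$ are the values of $\pi_i$ for the two choices of $a_i$. Both satisfy~\eqref{eq:pi}, so
\[
|\dot h|\leq Bh+(1-\gamma)\,p_i(1-p_i)\,|\dot r_i|\,(\pi_i^\top+\pi_i^\bot).
\]
If $T_i\leq6\ell$, then $|\dot r_i|\leq10\kappa\ell$ by part (b), and the last term is at most $10\kappa\ell h$. If $T_i>6\ell$, then $|\dot r_i|\leq2\kappa T_i$ and $p_iT_i\leq T_ie^{\ell-T_i/2}\leq6\ell e^{-2\ell}\leq\gamma$, so the last term is at most $4\kappa\gamma\leq4\kappa h$. In both cases $|\ds\ln h|\leq B+10\kappa\ell$.

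Every transcript has probability of the form $Q_i$ or $Q_{i-1}h$, where $Q_0=1$. The derivative of its logarithm is thus bounded in absolute value by
\[
21A+2B+10\kappa\ell=\eta\,(558k+3528\ell+230\ell^2)\leq600\eta(k+\ell^2)=\eps.\qedhere
\]
\end{proof}

Lemma~\ref{lem:key} rests on two further lemmas. The first says that the surplus $U_i$ never decreases, and that it grows whenever partly removed records take part in a query. Let
\[
R_i=v_i-r_i=\psi(v_i-\ell)+\tfrac12T_i.
\]

\begin{lemma}\label{lem:surplus}
If $a_i=\bot$ then $U_i-U_{i-1}\geq\frac12p_iR_i$. If $a_i=\top$ then $U_i-U_{i-1}\geq\frac34T_i$.
\end{lemma}

\begin{proof}
Write $\theta=\theta^{i-1}$ and $\vartheta=\theta^i$, and let
\[
D=\eta\sum_xw_x\KL(\vartheta_x\|\theta_x),\qquad\xi=\eta\sum_xw_x(\vartheta_x-\theta_x)g_i(x).
\]
The gradient of $F_{i-1}$ vanishes at $\theta$, and $F_{i-1}$ remains convex if the two entropy terms are dropped from $\rho$. Therefore $F_{i-1}(\vartheta)\geq H_{i-1}+\Lambda D$. Applying~\eqref{eq:fenchel} with $\alpha=\pm g_i(x)/4$ and summing over $x$ gives
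\[
|\xi|\leq4D+\tfrac14T_i.
\]

Suppose that $a_i=\bot$. As $\psi$ is increasing and 1-Lipschitz, and $\Lambda\geq4$,
\[
H_i-H_{i-1}\geq\Lambda D+\psi(v_i-\xi)\geq\psi(v_i-\tfrac14T_i).
\]
Since $\ln(1-p_i)=-\psi(r_i)$ and $\psi$ is convex,
\[
U_i-U_{i-1}\geq\psi(v_i-\tfrac14T_i)-\psi(r_i)\geq p_i(R_i-\tfrac14T_i)\geq\tfrac12p_iR_i.
\]

Suppose that $a_i=\top$. Let $N=\eta\sum_xw_x\theta_xg_i(x)$, so that $N\geq T_i$ and $u_i(0)=v_i+N$. As $\Lambda\geq12$,
\[
H_i-H_{i-1}\geq\Lambda D+3(N+\xi)\geq3N-\tfrac34T_i.
\]
Both $\chi$ and $\ln\sigma$ are 1-Lipschitz, so $\ln p_i-\ln\sigma(\chi(u_i(0)))\geq-N-\frac12T_i$. Adding the two inequalities gives $U_i-U_{i-1}\geq2N-\frac54T_i\geq\frac34T_i$.
\end{proof}

The second lemma controls the feedback between the records.

\begin{lemma}\label{lem:stable}
For all $i$ and $x$ we have $|\dot\theta^i_x|\leq\kappa\,\theta^i_x(1-\theta^i_x)$ and $|\dot H_i|\leq10A$.
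\end{lemma}

\begin{proof}
We omit the index $i$. By~\eqref{eq:foc} and~\eqref{eq:rho}, and because $(1-\theta_x)\ln\frac{\theta_x}{1-\theta_x}\leq1$,
\begin{equation}\label{eq:exposure}
(1-\theta_x)E_x\leq6k+\Lambda(\ell+3)\leq5\Lambda\ell.
\end{equation}
Let $y_x=w_x(1-\theta_x)$. View each $g_j$ as a column vector, and let
\[
M=\eta\sum_{j\leq i:\,a_j=\bot}\sigma'(u_j(\theta))\,g_jg_j^{\mathsf T}.
\]
This matrix is positive semidefinite, and $M_{xx}\leq\eta E_x$. Differentiating the definitions and~\eqref{eq:foc} gives
\[
\dot E=M\dot y,\qquad\dot y_x=(1-\theta_{x'})\mathbf 1[x=x']-w_x\dot\theta_x,\qquad\dot\theta_x=\frac{\dot E_x}{\Lambda\rho''(\theta_x)}.
\]
Write $\|\dot y\|_M^2=\dot y^{\mathsf T}M\dot y$. By Cauchy--Schwarz, $|\dot E_x|\leq\sqrt{M_{xx}}\,\|\dot y\|_M$ for every $x$. Since $\dot\theta_x\dot E_x\geq0$,
\[
\|\dot y\|_M^2=\sum_x\dot y_x\dot E_x\leq(1-\theta_{x'})\dot E_{x'}\leq(1-\theta_{x'})\sqrt{M_{x'x'}}\,\|\dot y\|_M.
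\]
It follows that $|\dot E_x|\leq\eta(1-\theta_{x'})\sqrt{E_xE_{x'}}$. Using~\eqref{eq:rho} and~\eqref{eq:exposure},
\[
|\dot\theta_x|\leq\theta_x(1-\theta_x)\cdot\frac\eta\Lambda\sqrt{(1-\theta_x)E_x\cdot(1-\theta_{x'})E_{x'}}\leq\kappa\,\theta_x(1-\theta_x).
\]
Finally, the gradient of $F$ vanishes at $\theta$, so $\dot H$ is the partial derivative of $F$ in $s$:
\[
\dot H=\eta\big((1-\theta_{x'})E_{x'}+3c(x')\theta_{x'}+\Lambda\rho(\theta_{x'})\big).
\]
The three terms are bounded in absolute value by $5A$, $3A$, and $2A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
{\bf Part (a).} By Lemma~\ref{lem:stable}, the term $H_0-H_i$ contributes at most $20A$. The product in $V_i$ contributes at most $\eta c_i(x')\leq A$.

\medskip\noindent{\bf Part (b).} Write $\theta=\theta^{i-1}_{x'}$. By Lemma~\ref{lem:stable},
\[
\big|\dot v_i-\eta g_i(x')(1-\theta)\big|\leq\kappa T_i,\qquad\big|\dot T_i-\eta g_i(x')\theta(1-\theta)\big|\leq\kappa T_i.
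\]
Since $\dot r_i=\chi'(v_i)\dot v_i-\frac12\dot T_i$, we get
\begin{equation}\label{eq:rdot}
\big|\dot r_i-\eta g_i(x')(1-\theta)\big(\chi'(v_i)-\tfrac\theta2\big)\big|\leq\tfrac32\kappa T_i,
\end{equation}
which implies (b).

\medskip\noindent{\bf Part (c).} With $\theta=\theta_{x'}^{l-1}$, define the direct influence of $x'$ on round $l$ by
\[
\omega_l=g_l(x')(1-\theta)(1-\tfrac\theta2)\in[0,1].
\]
Recall that $0\leq1-\chi'(v)\leq\psi(v-\ell)$. So~\eqref{eq:rdot} and Lemma~\ref{lem:stable} give, respectively,
\begin{equation}\label{eq:omega}
|\dot r_l-\eta\omega_l|\leq3\kappa R_l\qquad\text{and}\qquad|\dot\omega_l|\leq2\kappa\omega_l.
\end{equation}
Let $I_\top$ and $I_\bot$ be the sets of rounds $l\in\{j+1,\dots,i\}$ with answers $\top$ and $\bot$. Put
\[
\Delta=U_i-U_j,\qquad J=\eta\sum_{l\in I_\bot}p_l\omega_l\geq0,\qquad Y=43A+6\kappa\Delta.
\]
By Lemma~\ref{lem:surplus},
\begin{equation}\label{eq:window}
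\Delta\geq\tfrac34\sum_{l\in I_\top}T_l+\tfrac12\sum_{l\in I_\bot}p_lR_l\geq0,
\end{equation}
so $Y>0$. By the definition of the surplus,
\[
\dot\Delta=\sum_{l\in I_\top}(1-p_l)\dot r_l-\sum_{l\in I_\bot}p_l\dot r_l-\ds\ln V_i+\ds\ln V_j.
\]
We apply (b) to the first sum, \eqref{eq:omega} to the second, and (a) to the last two terms. With~\eqref{eq:window}, this gives
\begin{equation}\label{eq:Ddot}
|\dot\Delta+J|\leq2\eta k+\tfrac32\kappa\sum_{l\in I_\top}T_l+3\kappa\sum_{l\in I_\bot}p_lR_l+42A\leq Y.
\end{equation}
Part (c) states that $|\dot\Delta|\leq3Y$, so it remains to show that $J<2Y$.

By~\eqref{eq:Ddot} we have $\dot Y\leq6\kappa(Y-J)$. By~\eqref{eq:omega} we have $\dot r_l\geq-3\kappa R_l$, and hence
\[
\dot J=\eta\sum_{l\in I_\bot}\big(p_l(1-p_l)\dot r_l\omega_l+p_l\dot\omega_l\big)\geq-6\eta\kappa\Delta-2\kappa J\geq-2\kappa(Y+J).
\]
The ratio $z=J/Y\geq0$ therefore satisfies
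\[
\dot z=\frac{\dot J}Y-z\,\frac{\dot Y}Y\geq\kappa(6z^2-8z-2).
\]
The right side is at least $\kappa z^2$ when $z\geq2$. Suppose that $z(s_0)\geq2$ for some $s_0>0$. Then $z\geq2$ and $\ds(1/z)\leq-\kappa$ for all $s\geq s_0$. This is impossible, because $z$ is finite on the whole half-line $(0,\infty)$, so that $1/z$ stays positive. Hence $z<2$ everywhere.
\end{proof}

\subsection{A square-root bound for finite domains}

We now prove Theorem~\ref{thm:finite}. The algorithm is the plain monitor, run after the input perturbation of Zou~\cite{Zou26}. In expectation, the perturbation touches a single element of the domain.

\algbox{
{\bf Algorithm \texttt{SmoothedMonitor}}\\[0.3em]
Let $q=1/|X|$, \ $L_0=\ln(4/q)$, \ and $\eta=\eps/(8\sqrt{kL_0}+32L_0)$.
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item Independently for each $x\in X$, draw $z_x$ from the Laplace distribution $\Lap(4/\eps)$ with probability $q$, and set $z_x=0$ otherwise.
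\item In round $i$, output $\top$ with probability $p_i=\sigma\big(\eta\big(\sum_x(w_x+z_x)g_i(x)-t_i\big)\big)$, and $\bot$ otherwise.
\end{enumerate}}

The following variant of Zou's smoothing lemma allows the curvature to grow with the slope.

\begin{lemma}\label{lem:smooth}
Let $G:\R\to(0,1]$ be such that $\phi=\ln G$ is smooth and $|\phi''|\leq\frac\eps{16L_0}\max\{\eps,|\phi'|\}$. Let $\bar G(s)=\E\,G(s+\Lap(4/\eps))$. Then $\ln\big((1-q)G+q\bar G\big)$ is $\eps$-Lipschitz.
\end{lemma}

\begin{proof}
The Laplace density is $\frac\eps8e^{-\eps|z|/4}$, so $|\bar G'|\leq\frac\eps4\bar G$. This gives the required derivative bound at every $s$ with $|\phi'(s)|\leq\eps$. Otherwise, by symmetry, assume that $\phi'(s)=y\eps$ with $y>1$. While $\phi'$ lies in $[y\eps/2,y\eps]$, it changes at rate at most $y\eps^2/(16L_0)$. So $\phi'\geq y\eps/2$ on $[s,s+8L_0/\eps]$, and
\[
\frac{\bar G(s)}{G(s)}\geq\frac\eps8\int_0^{8L_0/\eps}e^{y\eps z/4}\,dz=\frac{e^{2L_0y}-1}{2y}\geq\frac{(e^{L_0y}-1)^2}{2y}\geq\frac{y(e^{L_0}-1)^2}{2}\geq\frac{4y}q.
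\]
Thus $|G'(s)|=y\eps G(s)\leq\frac\eps4q\bar G(s)$, and the derivative of $(1-q)G+q\bar G$ at $s$ is at most $\frac\eps2q\bar G(s)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix a deterministic adversary, a finite transcript, an element $x'$, and the values $w_x+z_x$ for all $x\neq x'$. Let $G(s)$ be the probability of the transcript when $w_{x'}+z_{x'}=s$, and let $\phi=\ln G$. Then
\[
\phi'=\eta\sum_{i:\,a_i=\top}g_i(x')-\eta\sum_ip_ig_i(x'),\qquad\phi''=-\eta^2\sum_ip_i(1-p_i)g_i(x')^2.
\]
The first sum in $\phi'$ is at most $2k$. Therefore
\[
|\phi''|\leq\eta^2\sum_ip_ig_i(x')\leq2k\eta^2+\eta|\phi'|\leq\frac\eps{16L_0}\max\{\eps,|\phi'|\}.
\]
After averaging over $z_{x'}$, the transcript has probability $(1-q)G(w_{x'})+q\bar G(w_{x'})$. By Lemma~\ref{lem:smooth}, this changes by a factor of at most $e^\eps$ when $w_{x'}$ changes by one. Averaging over the other $z_x$ proves privacy.

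For accuracy, $\E\,e^{\eps\|z\|_1/8}=(1+q)^{|X|}\leq e$, so $\|z\|_1\leq\frac8\eps\ln\frac{2e}\beta$ with probability at least $1-\beta/2$. The perturbation moves every query by at most $\|z\|_1$. When a perturbed value is farther than $\frac1\eta\ln\frac{2m}\beta$ from its threshold, the answer is on the wrong side with probability at most $\frac\beta{2m}$. So the error is at most $\frac8\eps\ln\frac{2e}\beta+\frac1\eta\ln\frac{2m}\beta$, with failure probability $\beta$.
\end{proof}

\section{Shifting Heavy-Hitters and Online Query Release}

In the shifting heavy-hitters problem, each of $n$ users holds an element of a finite set $X$ at each of $m$ time steps. The \emph{count} of an element at a given step is the number of users holding it. We use the privacy notion for evolving data from~\cite{KMS21}. An adversary fixes a user $j$ and adaptively supplies all the inputs, with two alternatives for user $j$ at each step. A secret bit $b$ selects the alternative throughout, and the adversary's view must be private with respect to $b$.

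\begin{theorem}
For every $k$ there is $\tau=O\big(\frac1\eps\big(k+\log^2\frac{nm|X|}\beta\big)\log\frac{2m|X|}\beta\big)$ such that, for every $t$, there is an $(\eps,0)$-differentially private algorithm for evolving data with the following guarantee. Suppose that each user holds an element of count at least $t-\tau$ at fewer than $k$ steps. Then, with probability at least $1-\beta$, at every step the algorithm reports all elements of count above $t+\tau$ and no element of count below $t-\tau$.
\end{theorem}

\begin{proof}
Run \texttt{PureMonitor} with privacy parameter $\eps/2$ and one record per user. At each step, for each $x\in X$, ask the query ``does this user currently hold $x$?'' with threshold $t$, and report $x$ if the answer is $\top$.

For privacy we use the encoding of~\cite{KMS21}. Represent user $j$ by the fixed record $(j,b)$ and every other user $j'$ by $(j',0)$, and regard the inputs supplied by the adversary as part of the queries. The execution is unchanged, since \texttt{PureMonitor} uses only the values of the queries on the records it holds. The two databases differ by one removal and one addition, so Theorem~\ref{thm:privacy} gives $(\eps,0)$-privacy.

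On the success event of Theorem~\ref{thm:utility}, a user is charged only when holding an element of count at least $t-\tau$. So no user is deleted, and the guarantee follows.
\end{proof}

In query release the size $n$ is public, and neighboring databases differ by replacing one record.

\begin{theorem}
Let $2\leq|X|<\infty$ and $\alpha\in(0,1)$. Suppose that $n\geq C\,\frac{\ln|X|\,\ln(2m/\beta)}{\eps\alpha^2}$ for a sufficiently large constant $C$. There is an $(\eps,0)$-differentially private algorithm that answers $m$ adaptive queries $f:X\to[0,1]$ online, such that with probability at least $1-\beta$ every answer is within $\alpha$ of $f(S)/n$. It uses $\mathrm{poly}(n,m,|X|)$ real operations.
\end{theorem}

\begin{proof}
If $m\leq\ln|X|/\alpha$, then adding independent $\Lap(m/(\eps n))$ noise to each answer suffices. Otherwise we follow the multiplicative weights scheme of~\cite{HR10}. Run \texttt{SmoothedMonitor} with privacy parameter $\eps/2$ and $k=\lfloor2\ln|X|/\alpha^2\rfloor+1=O(m^2)$. Its error on $2(m+k)$ tests is $O\big(\frac{\ln|X|\ln(2m/\beta)}{\eps\alpha}\big)$, which is at most $\alpha n/4$.

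Maintain a distribution $D$ on $X$, initially uniform. Given $f$, test each $h\in\{f,1-f\}$ against the threshold $n(\E_Dh+3\alpha/4)$. If some $h$ gets $\top$, update $D(x)\propto D(x)e^{2\alpha h(x)}$ and repeat the tests for $f$. If both get $\bot$, answer $\E_Df$. Stop if $k$ updates occur. Privacy follows by post-processing.

Suppose that the monitor is accurate. No record is deleted before the $k$th update, so two $\bot$ answers imply $|\E_Df-f(S)/n|\leq\alpha$. At an update we have $h(S)/n-\E_Dh\geq\alpha/2$. By Hoeffding's lemma, the update decreases the relative entropy of the empirical distribution with respect to $D$ by at least $2\alpha\cdot\frac\alpha2-\frac{(2\alpha)^2}8=\frac{\alpha^2}2$. This relative entropy starts at no more than $\ln|X|$, so fewer than $k$ updates occur.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

Fix a deterministic adversary and a database of size at most $n$. The plain monitor answers $\top$ with probability $p_i^0=\sigma(u_i(0))$, where $u_i(0)=\eta(f_i(S_i)-t_i)$. Let $P_i^0$ be the probability that it outputs $a_1,\dots,a_i$. Call a sequence of $m$ answers \emph{good} if it has the following two properties.
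\begin{enumerate}[label=(G\arabic*)]
\item If $a_i=\bot$ then $u_i(0)\leq\ln\frac{4m}\beta$, and if $a_i=\top$ then $u_i(0)\geq-\ln\frac{4m}\beta$.
\item For all $x\in S$ and all $i$, \ $W_i(x):=\sum_{j\leq i:\,a_j=\bot}p^0_jg_j(x)-3c_i(x)\leq2\ln\frac{4n}\beta$.
\end{enumerate}
Under the plain monitor, (G1) fails with probability at most $\beta/4$. For $p,g\in[0,1]$, convexity gives
\[
(1-p)e^{pg/2}+pe^{-3g/2}\leq(1-p)(1+0.65pg)+p(1-0.77g)\leq1.
\]
So $e^{W_i(x)/2}$ is a nonnegative supermartingale that starts at 1. By the maximal inequality and a union bound over $x$, (G2) fails with probability at most $\beta/4$.

Good sequences have the claimed error by (G1). It therefore suffices to show that $Q_m\geq(1-\beta/2)P_m^0$ for every good sequence. Fix one, and let $\zeta=ne^{-\ell/2}$. Note that $\gamma\leq\zeta\leq\frac\beta{256m}$.

Since $u_j(\theta)\leq u_j(0)$, equation~\eqref{eq:foc} and (G2) give
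\[
\ell+\ln\theta_x^i\leq\rho'(\theta_x^i)\leq W_i(x)/\Lambda\leq\ell/2.
\]
Hence $\theta_x^i\leq e^{-\ell/2}$ for all $i$ and $x$. Consequently $0\leq u_i(0)-v_i\leq\zeta$ and $T_i\leq\zeta$, so
\[
0\leq\chi(u_i(0))-r_i\leq2\zeta.
\]
The identity $e^{-\chi(u)}=e^{-u}+\gamma$ implies $e^{-\zeta}p_i^0\leq\sigma(\chi(u_i(0)))\leq p_i^0$, and so $|\ln p_i-\ln p_i^0|\leq3\zeta$. If $a_i=\bot$, then $u_i(0)\leq\ell/2$ by (G1), so $u_i(0)-\chi(u_i(0))\leq\zeta$ and $|\ln(1-p_i)-\ln(1-p^0_i)|\leq3\zeta$. Altogether,
\[
|\ln P_i-\ln P_i^0|\leq3m\zeta.
\]

Next, $H_0\geq-\eta\Lambda n\gamma\geq-\zeta$ and $H_i\leq F_i(0)=-\sum_{j\leq i:\,a_j=\bot}\ln(1-p_j^0)$. Therefore $V_i\geq e^{-(m+1)\zeta}P_i^0$, which gives $U_i\leq5m\zeta\leq\ln2$ and $Z_m\leq1+2m\gamma$. By~\eqref{eq:Q},
\[
Q_m\geq\frac{(1-\gamma)^me^{-3m\zeta}}{1+2m\gamma}\,P_m^0\geq(1-6m\zeta)P_m^0\geq(1-\beta/2)P_m^0,
\]
as required.\qed

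\section{Proof of Theorem~\ref{thm:lower}}

We prove the two terms separately. In both cases, an accurate monitor lets the adversary find a small set that contains too much of a secret set $R$.

\begin{lemma}\label{lem:trace}
Let $R$ be a uniformly random $r$-subset of $[N]\subseteq X$, where $r\leq N/2$. Let the database consist of $b$ copies of each element of $R$, or alternatively of $b$ copies of each element of $[N]\setminus R$. Suppose that an adversary interacts with an $(\eps,\delta)$-differentially private mechanism and outputs $Y\subseteq[N]$, such that $|Y|\leq\mu N$ always and $\E|Y\cap R|\geq\nu r$. Then
\[
\nu\leq e^{2b\eps}(2\mu+\delta/\eps).
\]
\end{lemma}

\begin{proof}
Choose $x\in R$ uniformly, and obtain $R'$ by replacing $x$ with a uniform element of $[N]\setminus R$. Let $Y'$ be the output when $R'$ is used. Given $R'$, the element $x$ is uniform in $[N]\setminus R'$ and independent of $Y'$, so $\Pr[x\in Y']\leq2\mu$. The two databases are $2b$ neighboring steps apart. Hence $\nu\leq\Pr[x\in Y]\leq e^{2b\eps}\Pr[x\in Y']+\delta\sum_{j<2b}e^{j\eps}$, and the last sum is at most $e^{2b\eps}/\eps$.
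\end{proof}

Fix a monitor with error $\tau$ and failure probability $\frac14$. The estimates below hold when the constant $C$ is large enough.

\paragraph{The term $\frac1\eps\min\{L,\log m\}\log m$.}
Set
\[
s=\tfrac1{40}\ln m,\quad B=\min\{e^L,m\}^{1/10},\quad r=\lceil8sB\rceil,\quad N=\lceil2rB^2\rceil,\quad b=\Big\lfloor\frac{\ln B}{4\eps}\Big\rfloor.
\]
The hypotheses give $N\leq\min\{e^L,m\}^{1/2}\leq|X|$ and $bN\leq n$. The database has $b$ copies of each element of $[N]\setminus R$. Assume for contradiction that $\tau<bs/16$.

The adversary starts with $Y=[N]$ and runs at most $I=\lceil\frac{4r}s\ln B\rceil$ phases. In a phase, for each $j=1,\dots,\lceil\log_2(r/s)\rceil$ it draws $\lceil m^{1/4}\rceil$ independent uniform sets $K\subseteq Y$ of size $\lceil2^{-j}|Y|\rceil$. It asks their indicator functions in order of increasing $j$, with thresholds $b(|K|-s/16)$. At the first $\top$ it removes $K$ from $Y$ and ends the phase. It outputs $Y$ as soon as $|Y|\leq N/B^2$, and outputs $\emptyset$ if this never happens. As $I=O(B\ln B)$, it asks at most $m$ queries.

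The elements of $Y$ have never been charged. So if the monitor is accurate, then $K\cap R=\emptyset$ forces a $\top$, and a $\top$ implies $|K\cap R|\leq s/8$.

Let $r_Y=|R\cap Y|$. We show that the invariant $r_Y^2/|Y|\geq r^2/N$ is maintained. Suppose that it holds at the start of a phase. Since $|Y|>N/B^2\geq2r$, we have $r_Y>r/B\geq8s$. Choose $j$ with $\frac s{2r_Y}<2^{-j}\leq\frac s{r_Y}$. A set drawn for this $j$ has $|K|\leq2s|Y|/r_Y\leq|Y|/4$, so it avoids $R$ with probability
\[
\prod_{i=0}^{r_Y-1}\Big(1-\frac{|K|}{|Y|-i}\Big)\geq\Big(1-\frac{2|K|}{|Y|}\Big)^{r_Y}\geq e^{-8s}=m^{-1/5}.
\]
Except with probability $\exp(-m^{1/20})$, one of these sets avoids $R$. An accurate monitor then answers $\top$ at level $j$ or earlier. So $|Y|$ is multiplied by at most $1-\frac s{2r_Y}$, while $r_Y^2$ is multiplied by at least $(1-\frac s{8r_Y})^2\geq1-\frac s{4r_Y}$. The invariant is preserved.

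With probability at least $\frac34-I\exp(-m^{1/20})\geq\frac12$, the monitor is accurate and every phase behaves in this way. Each phase then multiplies $|Y|$ by at most $e^{-s/(2r)}$, so $I$ phases suffice, and at the end $r_Y\geq r/(2B)$. Lemma~\ref{lem:trace} applies with $\nu=1/(4B)$ and $\mu=B^{-2}$. Since $\delta/\eps\leq B^{-2}$, it gives $\frac1{4B}\leq3\sqrt B/B^2$, which is false for large $B$. Hence $\tau\geq bs/16=\Omega(\frac1\eps\min\{L,\log m\}\log m)$.

The attack can also use the single threshold $bN$. Add $I$ further domain elements, one per phase, each with $bN$ copies in every database. A query with intended threshold $t_i\in[0,bN]$ gives the value $1-t_i/(bN)$ to the element of the current phase, and $0$ to the other new elements. The domain and the database still fit within $|X|$ and $n$.

\paragraph{The term $\frac1\eps\sqrt{k\min\{k,L\}}\log m$.}
We may assume that $k\geq C$, since otherwise this term is within a constant factor of being dominated by the previous one. Set
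\[
\lambda=\min\{k,L\},\quad\alpha=\tfrac18\sqrt{\lambda/k},\quad r=\Big\lfloor\frac{c_1\ln m}{\alpha^2}\Big\rfloor,\quad N=\big\lceil\max\{e^\lambda,(k\ln m)^4\}\big\rceil,\quad b=\Big\lfloor\frac\lambda{1024\eps}\Big\rfloor.
\]
We use the standard binomial estimate $\Pr[\mathrm{Bin}(r,\frac12)\geq(\frac12+a)r]\geq e^{-C_0a^2r}/C_0$, valid for $0\leq a\leq\frac14$ and an absolute constant $C_0$. The constant $c_1>0$ is chosen so small that for $a=2\alpha$ this probability is at least $m^{-1/4}$. The hypotheses give $2r\leq N\leq|X|$ and $br\leq n$. The database has $b$ copies of each element of $R$. Assume for contradiction that $\tau<\alpha br/2$.

The adversary asks $m$ independent uniformly random functions $f_i:[N]\to\{0,1\}$, all with the threshold $br(\frac12+\frac32\alpha)$. For a set $K$ of $k$ rounds, define
\[
Y_K=\Big\{x\in[N]:\sum_{i\in K}\big(f_i(x)-\tfrac12\big)\geq\tfrac12\alpha k\Big\}.
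\]
Let $\mu=3e^{-\lambda/128}$. The adversary takes $K$ to be the first $k$ rounds with answer $\top$, and outputs $Y_K$. If there are fewer than $k$ such rounds, or if $|Y_K|>\mu N$, it outputs $\emptyset$.

For a fixed $K$, each $x$ lies in $Y_K$ independently, with probability at most $e^{-\alpha^2k/2}=e^{-\lambda/128}$ by Hoeffding's inequality. So $\E\,e^{|Y_K|}\leq\exp(2Ne^{-\lambda/128})$. By Markov's inequality and a union bound over at most $m^k$ sets, with probability at least $1-e^{-3}$ every $K$ satisfies
\[
|Y_K|\leq2Ne^{-\lambda/128}+k\ln m+3\leq\mu N.
\]
Also, since $k\leq\sqrt m$, with probability at least $0.9$ there are at least $k$ queries with $f_i(R)\geq(\frac12+2\alpha)r$.

With probability at least $\frac12$, both events occur and the monitor is accurate. No record is deleted before the $k$th $\top$. So there are at least $k$ answers $\top$, and each of the first $k$ has $f_i(R)\geq(\frac12+\alpha)r$. The sum that defines $Y_K$ thus has average at least $\alpha k$ over $x\in R$. It never exceeds $k/2$, so $|Y_K\cap R|\geq\alpha r$.

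Lemma~\ref{lem:trace} applies with $\nu=\alpha/2$, and since $\delta/\eps\leq e^{-\lambda}$ it gives $\alpha\leq14e^{-3\lambda/512}$. If $\lambda=k$, this contradicts $\alpha=\frac18$ and $k\geq C$. If $\lambda=L$, it contradicts $\alpha\geq1/(8\sqrt k)$ and $L\geq C\ln k$. Hence $\tau\geq\alpha br/2=\Omega(\frac1\eps\sqrt{k\lambda}\log m)$.\qed

\end{document}
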